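\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newtheorem{Proposition}{Proposition}

\newcommand{\sK}{\mathsf{K}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sfq}{\mathsf{q}}
\newcommand{\Kc}{\mathsf{K}_{\mathrm{c}}}
\newcommand{\Nr}{\mathsf{N}_{\mathrm{r}}}
\newcommand{\Fq}{\mathbb{F}_{\mathsf{q}}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}
\title{On Decentralized Linearly Separable Computation With Uncoordinated Random Data Assignment}
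\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized linearly separable computation, workers on a shared link recover $\Kc$ linear combinations of $\sK$ messages from one broadcast by each of the $\Nr$ fastest workers. The existing solution has no master, but it still relies on a data assignment that is designed in advance and known to all. We remove this coordination: each worker computes each message independently with probability $\mu$, and encodes without knowing what the others hold. We consider tasks that involve every message, and require vanishing error probability. We prove that if $\Nr\mu^2\to0$, then every scheme, linear or not and with any message length, has communication cost at least $(1-o(1))\sK$. A single sum is then as expensive as exchanging all the data. For larger $\mu$ we show that the computation--communication tradeoff of linear schemes is a staircase. If $b$ is a fixed integer with $\Nr\mu^b/\ln\sK\to\infty$ and $\Nr\mu^{b+1}\to0$, and $\Kc=o(\sK)$, then the optimal linear cost, over large fields and with long messages, is $(1+o(1))\sK/b$. In the same regime a sum costs at most $(1+o(1))/\mu$ if the responding workers know each other's datasets. Thus uncoordinated random assignment, which loses little in coded caching and coded MapReduce, can increase the cost of linear computation by an unbounded factor.
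\end{abstract}

\section{Introduction}
\label{Sec:Introduction}
Distributed linearly separable computation \cite{Wan22} asks for $\Kc$ linear combinations of $\sK$ messages, each of which is computed from its own dataset. It contains gradient coding \cite{Tandon17,Ye18} as the case $\Kc=1$. Assigning $\sM$ datasets to each worker creates redundancy, which can be spent on tolerating stragglers or on reducing communication. This tradeoff has been studied for the cyclic assignment \cite{Wan21,Huang23}, for other designed assignments \cite{Namboodiri25,Mathew26}, and for an arbitrary given assignment \cite{Jahani21,Zhang26}. A related problem with generic coded observations is solved in \cite{Sun26}. In all these works the encoders are designed with knowledge of what every worker holds.

Chen, Cheng, Huang and Wu \cite{Chen24} removed the master. In their model the workers share a broadcast link, and each of them must finish the task after hearing any $\Nr$ workers. They found the optimal communication cost under the cyclic assignment with the minimum computation cost. Their system still needs a designer who fixes the assignment, and they assume that all index sets are known to all workers. However, their encoder for large $\Kc$ never uses this knowledge. Each worker sends random vectors from a space determined by the task and by its own datasets. This suggests asking what can be achieved when the assignment is decentralized as well.

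For neighbouring problems the answer is favourable. Let each node store a random fraction of the data, independently of the others. Then coded caching loses only a constant factor \cite{MN15}, and coded MapReduce loses asymptotically nothing as the number of nodes grows \cite{Li17}. Those schemes build the transmissions after the participants and their contents are known. A straggler-tolerant worker in a large population has no such knowledge, since it encodes before it learns who else will respond. It must therefore make sure that each message is counted exactly once, without knowing where the duplicates are. Sensor networks meet the same difficulty and resort to approximate sketches \cite{Nath04}. The classical lower bounds for exact counting with duplicates \cite{AMS99} charge for describing the index sets. They say nothing here, because the messages are long and the decoders get the index sets for free.

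In this paper each worker takes each dataset independently with probability $\mu=\sM/\sK$, and broadcasts once, knowing only its own index set. The task involves every message, and the error probability must vanish. Our main contributions are the following.

\begin{itemize}
\item We prove an information-theoretic converse. If $\Nr\mu^2\to0$, then for every $\Kc\geq1$ and every scheme, the transmissions reveal a fraction $1-o(1)$ of the entropy of all $\sK$ messages. Over large fields, exchanging all messages is therefore asymptotically optimal whenever also $\Nr\mu/\ln\sK\to\infty$. If $\Nr\ln\Nr=o(\sK)$, this holds down to the minimum computation cost.

\item We determine the tradeoff of linear schemes beyond this range. For fixed $b$ and $\Kc=o(\sK)$, the optimal cost is $(1+o(1))\sK/b$ when $\Nr\mu^b/\ln\sK\to\infty$ and $\Nr\mu^{b+1}\to0$. The achievability uses large fields and long messages. So additional computation is useless until typical sets of $b+1$ datasets begin to meet at a common responding worker.

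\item We also treat dense assignments. For all $\Kc$, all $\mu\leq1/2$ and a fixed small error probability, the optimal linear cost is within constant factors of $\max\{\Kc,\sK\ln(1/\mu)/\ln\Nr\}$. This needs a large field, and needs $\Nr\mu$ and $\sqrt{\Nr}/\ln\Nr$ to exceed a constant multiple of $\ln\sK$.
\end{itemize}

The converses are the main part of the work. They use the chain rule in a random order, as in the area theorem \cite{Ashikhmin04}, and are related in spirit to the bounds for locally decodable and locally repairable codes \cite{Katz00,Gopalan12}. The closest argument for linearly separable computation is the key-size bound of \cite{Wan22secure}, which follows a chain of workers in a known assignment. One step of our linear converse adapts the code--anticode packing argument \cite{Delsarte73} to subspaces. The matching scheme rests on a standard identity of exterior algebra, a tool also used for regenerating codes \cite{Elyasi16,Duursma21}.

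\;\;\emph{Notations:} Let $[n]:=\{1,\ldots,n\}$ and $W_{\mc J}:=(W_k:k\in\mc J)$. A \emph{$\theta$-random subset} of a set contains each element independently with probability $\theta$. The indicator of an event is $\ind{\cdot}$. Entropies are in base $\sfq$, except that $h_2$ is the binary entropy function in bits. For subspaces $\mc P$ and $\mc Q$ we write $\dim(\mc P\mid\mc Q):=\dim(\mc P+\mc Q)-\dim\mc Q$. This quantity is subadditive in $\mc P$ and does not increase when $\mc Q$ is enlarged.

\section{System Model and Problem Formulation}
\label{Sec:Model}
There are $\sN$ workers on a noiseless shared link and $\sK$ datasets $D_1,\ldots,D_{\sK}$. The messages $W_k=f_k(D_k)$ are independent and uniform over $\Fq^{1\times\sL}$. Every worker wants $\bF\bW$, where $\bW=[W_1;\ldots;W_{\sK}]$ and the demand matrix $\bF\in\Fq^{\Kc\times\sK}$ is known to all.

Throughout the paper, $\bF$ is any matrix \emph{of rank $\Kc$ with no zero column}. The uniformly random demand matrix of \cite{Wan22,Chen24} has both properties with probability tending to one when $\sfq/\sK\to\infty$. The workers may use common randomness $\xi$, which is independent of the messages and of the assignment. A scheme has three phases.

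\subsubsection{Data Assignment Phase}
The index sets $\mc Z_1,\ldots,\mc Z_{\sN}$ are independent $\mu$-random subsets of $[\sK]$, where $0<\mu<1$. They are independent of the messages. The \emph{computation cost} is $\sM:=\mu\sK$.

\subsubsection{Computing Phase}
Worker $n$ computes $W_{\mc Z_n}$ and forms
\begin{equation}\label{eq:enc}
X_n=\psi_n(\mc Z_n,W_{\mc Z_n},\xi)\in\Fq^{\sT_n},
\end{equation}
where the length $\sT_n$ may depend on $(\mc Z_n,\xi)$. The function $\psi_n$ may depend on $n$, on $\bF$ and on all system parameters. The scheme is \emph{linear} if, for every $(\mc Z_n,\xi)$, the signal $X_n$ is an $\Fq$-linear function of the $|\mc Z_n|\sL$ symbols of $W_{\mc Z_n}$.

\subsubsection{Decoding Phase}
A set $\mc A$ of $\Nr\geq2$ workers responds. It is arbitrary, but does not depend on the random choices above. Each $n\in\mc A$ broadcasts $X_n$ together with $\mc Z_n$. The index set is not charged, since its description does not grow with $\sL$. Each worker $j\in[\sN]$ forms an estimate $\hat g_{\mc A,j}$ from these broadcasts and from $(\mc Z_j,W_{\mc Z_j},\xi)$. The error probability and the \emph{communication cost} are
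\begin{equation}
\varepsilon:=\max_{\mc A,j}\Pr\{\hat g_{\mc A,j}\neq\bF\bW\},\quad
\sR:=\max_{\mc A}\sum_{n\in\mc A}\frac{\E[\sT_n]}{\sL}.
\end{equation}
Probabilities and expectations are over the messages, the assignment and $\xi$.

If some dataset is held by no responding worker, then each responding worker errs with probability at least $1/2$. Hence $\varepsilon\to0$ requires
\begin{equation}\label{eq:cover}
\sK(1-\mu)^{\Nr}\to0.
\end{equation}
For small $\mu$, this puts the \emph{minimum computation cost} at about $\sK\ln\sK/\Nr$.

\;\;\emph{Benchmark Scheme \cite{Jahani21}:} Suppose that, contrary to \eqref{eq:enc}, the encoders know $\mc A$ and the index sets of its members. If every dataset is held by at least $d$ responding workers, the code of \cite{Jahani21} delivers one linear combination with $\sL/d$ symbols per worker. When $\Nr\mu/\ln\sK\to\infty$, we can take $d=(1-o(1))\Nr\mu$ with high probability. Using the code $\Kc$ times gives
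\begin{equation}\label{eq:bench}
\sR_{\mathrm{coord}}=(1+o(1))\,\Kc\sK/\sM.
\end{equation}

\section{Main Results}
\label{Sec:Results}
We first give three bounds that hold for finite parameters.

\begin{Theorem}[Achievability]\label{Thm:ach}
Let $0<\delta<1$.
\begin{enumerate}
\item If $\sfq\geq\sN$, then for every integer $b\geq1$ there is a linear scheme, with a suitable $\sL$, such that
\begin{equation}\label{eq:ach1}
\sR\leq\frac{1}{1-\delta}\Big(\Kc+\frac{\sK-\Kc}{b}\Big),\quad
\varepsilon\leq\sK^b e^{-\delta^2\Nr\mu^b/2}.
\end{equation}
\item There is a linear scheme with $\sL=1$, $\sR\leq(1+\delta)\sK+\Nr$ and
\begin{equation}\label{eq:ach2}
\varepsilon\leq\sK(1-\mu)^{\Nr}+\Nr e^{-\delta^2\sK/(3\Nr)}+\sK/\sfq.
\end{equation}
\end{enumerate}
\end{Theorem}
\begin{proof}
See Section \ref{Sec:Scheme}. For part 1, the task is reduced to a list of symbols, each of which involves only $b$ messages. The list does not depend on the assignment, so all workers that can compute a symbol agree on it.
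\end{proof}

\begin{Theorem}[Converse for all schemes]\label{Thm:all}
For every $\sfq$ and $\sL$, every scheme with $\varepsilon\leq1/2$ satisfies
\begin{equation}\label{eq:all}
\sR\geq(\sK-\sM)(1-\mu^2)^{\Nr-1}-2\big(\varepsilon+h_2(\varepsilon)\big)\sK.
\end{equation}
The same bound holds for the information about $\bW$, divided by $\sL$, that a responding worker gains from the broadcasts.
\end{Theorem}
\begin{proof}
See Appendix \ref{App:all}. The idea is to discard the signals of the workers that hold $D_k$, and to recompute them from those workers' other messages and a dummy value of $W_k$. Comparing the resulting output with $\bF\bW$ reveals $W_k$. The other messages form a random set that is independent of the signals kept. Hence a fresh random set of the same density reveals $W_k$ equally well.
\end{proof}

\begin{Theorem}[Converse for linear schemes]\label{Thm:lin}
Let $b\geq1$ be an integer and $\sigma:=\Nr^{1/(b+1)}$. For every $\sfq$ and $\sL$, every linear scheme satisfies
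\begin{equation}\label{eq:lin}
\sR\geq\frac{\sK}{b}\Big(1-\frac{b}{\sigma}-3\mu\sigma-2\varepsilon\Big).
\end{equation}
\end{Theorem}
\begin{proof}
See Appendix \ref{App:lin}. The part of a signal that the decoder uses is determined by the demand and by the other signals, and these do not depend on the sender's index set. We split the datasets into many random groups and reveal a sparse random set of messages. We then show that almost everything a sender contributes about $W_k$ is generated by relations that involve only $b-1$ groups. Consequently, knowing a further fraction $\theta$ of the messages reveals about a fraction $\theta^{b-1}$ of $W_k$, or more. Integrating over $\theta$ gives $1/b$.
\end{proof}

Now consider a sequence of systems with $\sK\to\infty$ and $\sfq/(\sK+\sN)\to\infty$, in which the scheme may choose $\sL$. We say that the optimal cost in a class of schemes is $(c+o(1))\sK$ if two things hold. Some sequence of schemes in the class has $\varepsilon\to0$ and $\sR/\sK\to c$, and every sequence in the class with $\varepsilon\to0$ has $\liminf\sR/\sK\geq c$.

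\begin{Theorem}[Optimality]\label{Thm:opt}
For such a sequence the following hold.
\begin{enumerate}
\item Let $\Nr\mu^2\to0$. Suppose that $\Nr\mu/\ln\sK\to\infty$, or that \eqref{eq:cover} holds and $\Nr\ln\Nr=o(\sK)$. Then for arbitrary $\Kc\in[\sK]$, the optimal cost among all schemes is $(1+o(1))\sK$.
\item Fix an integer $b\geq2$. Let $\Nr\mu^b/\ln\sK\to\infty$, $\Nr\mu^{b+1}\to0$ and $\Kc=o(\sK)$. Then the optimal cost among linear schemes is $(1+o(1))\sK/b$.
\end{enumerate}
\end{Theorem}
\begin{proof}
For achievability, let $\delta\to0$ slowly enough in Theorem \ref{Thm:ach}. In part 1 we use \eqref{eq:ach1} with $b=1$ under the first hypothesis, and \eqref{eq:ach2} under the second. In part 2 we use \eqref{eq:ach1}.

For the converse in part 1, note that $\mu\to0$ and $(1-\mu^2)^{\Nr-1}\geq1-\Nr\mu^2$, and apply \eqref{eq:all}. In part 2 we have $\sigma\to\infty$ and $\mu\sigma\to0$, and we apply \eqref{eq:lin}.
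\end{proof}

\begin{Remark}
Let $\sM/\sK=\Nr^{-1/\beta}$ for a fixed non-integer $\beta>1$, and let $\ln\sK=\Nr^{o(1)}$ and $\Kc=o(\sK)$. Then Theorem \ref{Thm:opt} gives the staircase
\begin{equation}
\sR/\sK\to1/\lfloor\beta\rfloor
\end{equation}
for optimal linear schemes, and for all optimal schemes when $\beta<2$. For one sum and $\beta<2$, the cost exceeds the benchmark \eqref{eq:bench} by the factor $(1+o(1))\sM$. For instance, let $\sK=\Nr^2$ and $\mu=\Nr^{-0.6}$. Each message is then computed by about $\Nr^{0.4}$ responding workers. The benchmark cost of a sum is about $\Nr^{0.6}$, whereas its optimal cost without coordination is about $\Nr^2$.
\end{Remark}

The next theorem covers constant $\mu$ and all values of $\Kc$.

\begin{Theorem}[Order optimality]\label{Thm:order}
Let $\mu\leq1/2$, $\sfq\geq\sN$ and
\begin{equation}\label{eq:ordercond}
\min\{\Nr\mu,\ \sqrt{\Nr}/\ln\Nr\}\geq8\ln(100\sK).
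\end{equation}
Put $\beta:=\ln\Nr/\ln(1/\mu)$. Let $\sR^*_{\mathrm{lin}}$ be the infimum of $\sR$ over all $\sL$ and all linear schemes with $\varepsilon\leq1/100$. Then
\begin{equation}
\frac{1}{1800}\leq\frac{\sR^*_{\mathrm{lin}}}{\max\{\Kc,\sK/\beta\}}\leq10.
\end{equation}
\end{Theorem}
\begin{proof}
See Appendix \ref{App:order}.
\end{proof}

\begin{Remark}
In a large population, publishing the assignment does not avoid the converses. Consider a fixed and publicly known assignment in which each $\mc Z\subseteq[\sK]$ is the index set of a fraction $\mu^{|\mc Z|}(1-\mu)^{\sK-|\mc Z|}$ of the workers. Let the encoders depend on the whole assignment but not on $\mc A$. Average the cost and the error over a uniformly random $\mc A$ and a uniformly random receiver in $\mc A$. Then Theorems \ref{Thm:all} and \ref{Thm:lin} hold with $\varepsilon+\Nr^2/\sN$ in place of $\varepsilon$.

To see this, take $\Nr$ workers in our model. Each of them uses $\xi$ to pick a uniformly random member of the population with the same index set, and imitates it. The imitated members are independent and uniform, so the expected cost is unchanged. They are distinct with probability at least $1-\Nr^2/\sN$, and in that case they form a uniformly random responding set.
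\end{Remark}

\begin{Remark}
The converses need both the single round and the unstructured assignment. A preliminary round in which the responding workers announce their index sets permits \eqref{eq:bench}. Alternatively, the workers could agree on a partition of the datasets into blocks of size $\sM$ and each take one block. Then $\Kc$ linear combinations per block suffice. Our results measure what such coordination is worth.
\end{Remark}

\section{Achievable Distributed Computing Scheme}
\label{Sec:Scheme}
For a single sum, one can split the datasets into fixed blocks of size $b$ and deliver the block sums. This gives no saving once $\Kc\geq b$. The following example shows how splitting the messages restores the saving.

\begin{Example}\normalfont
($\sK=4$, $\Kc=2$, $b=2$.) Let
\begin{equation}
\bF=\begin{bmatrix}1&1&1&1\\1&2&3&4\end{bmatrix}.
\end{equation}
The vectors $\mathbf g_1=(1,2)$, $\mathbf g_2=(-2,-3)$, $\mathbf g_3=(1,0)$ and $\mathbf g_4=(0,1)$ satisfy $\sum_kF_{i,k}\mathbf g_k=\mathbf 0$ for $i=1,2$. Take two symbols $\mathbf w_k=(x_k,y_k)$ of each message, and define
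\begin{equation}
Y_{k,l}:=\langle\mathbf w_k,\mathbf g_l\rangle-\langle\mathbf w_l,\mathbf g_k\rangle.
\end{equation}
Any worker that holds $D_k$ and $D_l$ can compute $Y_{k,l}$. For example,
\begin{align*}
Y_{1,3}&=x_1-x_3-2y_3,\\
Y_{2,3}&=x_2+2x_3+3y_3,\\
Y_{4,3}&=x_4-y_3.
\end{align*}
These give the first symbols of both demands:
\begin{align*}
Y_{1,3}+Y_{2,3}+Y_{4,3}&=x_1+x_2+x_3+x_4,\\
Y_{1,3}+2Y_{2,3}+4Y_{4,3}&=x_1+2x_2+3x_3+4x_4.
\end{align*}
The symbols $Y_{k,4}$ give the second symbols in the same way. Since $Y_{l,k}=-Y_{k,l}$, it is enough to deliver six symbols instead of eight.
\end{Example}

We now prove part 1 of Theorem \ref{Thm:ach}. If $b>\sK-\Kc+1$, replace $b$ by $\sK-\Kc+1$. This only lowers the error bound in \eqref{eq:ach1}, and the count \eqref{eq:count} below then equals $\Kc\sL_0$. So assume $b\leq\sK-\Kc+1$.

Let $\mc N\subseteq\Fq^{\sK}$ be the null space of $\bF$, and let $\mathbf e_1,\ldots,\mathbf e_{\sK}$ be the standard basis of $\Fq^{\sK}$. Put
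\begin{equation}
\sL_0:=\binom{\sK-\Kc}{b-1},\quad d:=\lceil(1-\delta)\Nr\mu^b\rceil,\quad\sL:=d\sL_0.
\end{equation}

\;\;\emph{Computing Phase:} Split each message into $d$ segments of $\sL_0$ symbols, and consider one segment of each message. By a fixed linear isomorphism, regard the segment of $W_k$ as an element $\mathbf w_k$ of the exterior power $\bigwedge^{b-1}\mc N\subseteq\bigwedge^{b-1}\Fq^{\sK}$. Define
\begin{equation}
\mathbf y:=\sum_{k\in[\sK]}\mathbf e_k\wedge\mathbf w_k\in{\textstyle\bigwedge^{b}}\Fq^{\sK}.
\end{equation}
Its standard coordinates $Y_{\mc T}$ are indexed by the $b$-subsets $\mc T$ of $[\sK]$. The term $\mathbf e_k\wedge\mathbf w_k$ contributes to $Y_{\mc T}$ only if $k\in\mc T$. Hence $Y_{\mc T}$ is a linear function of $W_{\mc T}$.

Write $\Fq^{\sK}=\mc N\oplus\mc N'$ with $\dim\mc N'=\Kc$. Then $\mathbf y$ always lies in $\bigwedge^b\mc N+\mc N'\wedge\bigwedge^{b-1}\mc N$, whose dimension is at most
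\begin{equation}\label{eq:count}
\binom{\sK-\Kc}{b}+\Kc\sL_0\leq\Big(\frac{\sK-\Kc}{b}+\Kc\Big)\sL_0.
\end{equation}
So there is a family $\mc B$ of at most this many $b$-subsets whose coordinates determine $\mathbf y$. It depends only on $\bF$ and $b$.

For $\mc T\in\mc B$, let $p_{\mc T}$ be the polynomial of degree less than $d$ whose coefficients are the values of $Y_{\mc T}$ in the $d$ segments. Fix distinct $\alpha_1,\ldots,\alpha_{\sN}\in\Fq$. Worker $n$ sends
\begin{equation}
X_n=\big(p_{\mc T}(\alpha_n):\mc T\in\mc B,\ \mc T\subseteq\mc Z_n\big).
\end{equation}

\;\;\emph{Decoding Phase:} Suppose that each $\mc T\in\mc B$ is contained in the index sets of at least $d$ responding workers. Then every worker interpolates all $p_{\mc T}$ and obtains $\mathbf y$ in each segment. Let $\iota_i$ denote contraction with the $i$-th row of $\bF$. This row vanishes on $\mc N$, so $\iota_i\mathbf w_k=0$. The product rule for contraction gives
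\begin{equation}
\iota_i\mathbf y=\sum_k\big(F_{i,k}\mathbf w_k-\mathbf e_k\wedge\iota_i\mathbf w_k\big)=\sum_kF_{i,k}\mathbf w_k.
\end{equation}
This is the corresponding segment of the $i$-th demand.

\;\;\emph{Performance:} The number of responding workers whose index sets contain $\mc T$ is binomial with mean $\Nr\mu^b$. By the Chernoff bound, it is less than $d$ with probability at most $e^{-\delta^2\Nr\mu^b/2}$. A union bound gives the error bound in \eqref{eq:ach1}. The cost is $\Nr\mu^b|\mc B|/(d\sL_0)$, and \eqref{eq:count} gives the cost bound.

For part 2 we use random linear coding \cite{Ho06} to deliver all messages. Let $\sL=1$ and $\sT:=\lceil(1+\delta)\sK/\Nr\rceil$. Each worker sends $\sT$ linear combinations of its messages, with independent uniform coefficients taken from $\xi$. The cost is $\Nr\sT\leq(1+\delta)\sK+\Nr$.

Let $d_k$ be the number of responding workers that hold $D_k$. For $n\in\mc A$, put $\ell_n:=\sum_{k\in\mc Z_n}1/d_k$. The contributions of different $k\in[\sK]$ to $\ell_n$ are independent and lie in $[0,1]$. By symmetry, each has mean at most $1/\Nr$. By the Chernoff and union bounds, all $d_k\geq1$ and all $\ell_n\leq\sT$, except with probability at most the first two terms of \eqref{eq:ach2}.

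In that case, let $\mc I$ be any set of datasets, and let $\mc H$ be the set of responding workers that hold at least one of them. Then $|\mc I|\leq\sum_{n\in\mc H}\ell_n\leq\sT|\mc H|$. By Hall's theorem, the datasets can be matched to distinct transmitted combinations in which they occur. The corresponding $\sK\times\sK$ minor is a nonzero polynomial of degree $\sK$ in the coefficients. By the Schwartz--Zippel lemma it vanishes with probability at most $\sK/\sfq$. Otherwise every worker recovers $\bW$. This proves \eqref{eq:ach2}.

\section{Conclusion}
\label{Sec:Conclusion}
We studied single-round decentralized linearly separable computation when the workers choose their datasets independently at random. When $\Nr\mu^2\to0$, no scheme with vanishing error is asymptotically cheaper than exchanging all messages. In the regimes of Theorem \ref{Thm:opt}, the optimal linear cost for $\Kc=o(\sK)$ then falls through the values $\sK/2,\sK/3,\ldots$ as the computation cost grows. Two questions remain open for $b\geq2$. We have not shown that nonlinear schemes obey the bound $\sK/b$. When $\Kc$ is proportional to $\sK$, we have determined the linear cost only up to a constant factor.

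\appendices

\section{Proof of Theorem \ref{Thm:all}}
\label{App:all}
Fix $\mc A$ and a receiver $j\in\mc A$, and let $\mc A':=\mc A\setminus\{j\}$. Call $S:=(\xi,(\mc Z_n)_{n\in\mc A})$ the \emph{state}. It is independent of $\bW$. Put $\varepsilon':=\varepsilon+h_2(\varepsilon)$ and $O:=(W_{\mc Z_j},(X_n)_{n\in\mc A'})$. The receiver's estimate is a function of $(S,O)$. For $k\in[\sK]$ define
\begin{align*}
\mc H_k&:=\{n\in\mc A':k\in\mc Z_n\},\\
\mc I_k&:=\Big(\bigcup_{n\in\mc H_k}\mc Z_n\Big)\setminus\{k\},\\
O_k&:=\big(\bF\bW,\ W_{\mc Z_j},\ (X_n)_{n\in\mc A'\setminus\mc H_k}\big),\\
S_k&:=\big(\xi,\ \mc Z_j,\ \mc H_k,\ (\mc Z_n)_{n\in\mc A'\setminus\mc H_k}\big).
\end{align*}
For $\mc J\subseteq[\sK]\setminus\{k\}$, let $u_k(\mc J)$ be the entropy of $W_k$ given $(O_k,W_{\mc J})$, computed with the state held fixed. It depends on the state only through $S_k$. It is at most $\sL$, is nonincreasing in $\mc J$, and is zero if $k\in\mc Z_j$.

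\emph{Step 1.} We show that
\begin{equation}\label{eq:fano}
\E[u_k(\mc I_k)]\leq\varepsilon'\sL.
\end{equation}
We estimate $W_k$ from $(S,O_k,W_{\mc I_k})$. If $k\in\mc Z_j$, it is known. Otherwise, draw an independent uniform $W_k'$, and let $\bW'$ be $\bW$ with $W_k$ replaced by $W_k'$.

On input $\bW'$, the receiver's own messages and the signals from $\mc A'\setminus\mc H_k$ are the same as on input $\bW$. The signals from $\mc H_k$ on input $\bW'$ can be computed from $(S,W_{\mc I_k},W_k')$. So we can run the receiver's decoder on $\bW'$. If it is correct, we obtain
\begin{equation}
\bF\bW-\bF\bW'=\mathbf f_k(W_k-W_k'),
\end{equation}
where $\mathbf f_k\neq\mathbf 0$ is the $k$-th column of $\bF$. This determines $W_k$. Since $(S,\bW')$ has the same law as $(S,\bW)$, our estimate is wrong with probability at most $\varepsilon$. Fano's inequality gives \eqref{eq:fano}.

\emph{Step 2.} Let $\bar u_k(\theta)$ be the average of $u_k(\mc J)$ over a $\theta$-random subset $\mc J$ of $[\sK]\setminus\{k\}$. It is a function of $S_k$ and is nonincreasing in $\theta$.

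Given $S_k$, the sets $\mc Z_n\setminus\{k\}$ for $n\in\mc H_k$ are independent $\mu$-random subsets of $[\sK]\setminus\{k\}$. So $\mc I_k$ is $\theta_k$-random, where $\theta_k:=1-(1-\mu)^{|\mc H_k|}$. Thus \eqref{eq:fano} says that $\E[\bar u_k(\theta_k)]\leq\varepsilon'\sL$. By monotonicity,
\begin{equation}
\int_0^1\bar u_k(\theta)\,d\theta\leq\theta_k\sL\,\ind{k\notin\mc Z_j}+\bar u_k(\theta_k).
\end{equation}
The size $|\mc H_k|$ is binomial with parameters $\Nr-1$ and $\mu$, and is independent of $\mc Z_j$. Hence $\E[\theta_k]=1-\gamma$, where $\gamma:=(1-\mu^2)^{\Nr-1}$, and
\begin{equation}\label{eq:area}
\E\int_0^1\bar u_k(\theta)\,d\theta\leq\big((1-\mu)(1-\gamma)+\varepsilon'\big)\sL.
\end{equation}

\emph{Step 3.} Give the datasets independent uniform labels $\tau_k\in[0,1]$, and expand $H(\bW\mid O,\bF\bW,S)$ by the chain rule in increasing order of the labels. Given $\tau_k=\theta$, the predecessors of $k$ form a $\theta$-random subset of $[\sK]\setminus\{k\}$, independent of $S$. Moreover, $O_k$ is a function of $(O,\bF\bW,S)$. Averaging over the labels and using \eqref{eq:area}, we get
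\begin{equation}
H(\bW\mid O,\bF\bW,S)\leq\big((\sK-\sM)(1-\gamma)+\varepsilon'\sK\big)\sL.
\end{equation}
Fano's inequality also gives $H(\bF\bW\mid O,S)\leq\varepsilon'\sK\sL$. Since $H(\bW\mid W_{\mc Z_j},S)=(\sK-\sM)\sL$, it follows that
\begin{equation}
I\big(\bW;(X_n)_{n\in\mc A'}\mid W_{\mc Z_j},S\big)\geq\big((\sK-\sM)\gamma-2\varepsilon'\sK\big)\sL.
\end{equation}
The lengths $\sT_n$ are functions of $S$, so the left side is at most $\sum_{n\in\mc A'}\E[\sT_n]\leq\sR\sL$. This proves Theorem \ref{Thm:all}.

\section{Proof of Theorem \ref{Thm:lin}}
\label{App:lin}
Let $s\geq2$ and $1\leq b\leq m$ be integers. We call a nonempty set $\mc C\subseteq[s]^m$ an \emph{$(s,m,b)$-code} if any two distinct words of $\mc C$ agree in at most $b-1$ positions. The key step is the following lemma, which is proved in Appendix \ref{App:split}.

\begin{Lemma}\label{Lem:split}
Let $\mc C$ be an $(s,m,b)$-code. Let a finite set $\mc G$ be partitioned into possibly empty groups $\mc G_1,\ldots,\mc G_m$, and write $\mc G_{\mc T}:=\bigcup_{t\in\mc T}\mc G_t$. Let $\mc P$ assign a subspace of $\Fq^{\sL}$ to each subset of $\mc G$, with $\mc P(\mc J)\subseteq\mc P(\mc J')$ whenever $\mc J\subseteq\mc J'$. Define
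\begin{equation}\label{eq:Q}
\mc Q(\mc Y):=\sum_{\mc T\subseteq[m]:\,|\mc T|=b-1}\mc P(\mc Y\cup\mc G_{\mc T}).
\end{equation}
Let $\mc Z$ be a $\mu$-random subset of $\mc G$, and let $\mc Y$ be an independent $\eta$-random subset, where $\eta:=1-(1-\mu)^{s-1}$. Then
\begin{equation}
\E\big[\dim(\mc P(\mc Z)\mid\mc Q(\mc Y))\big]\leq\sL/|\mc C|.
\end{equation}
\end{Lemma}

We use it to prove a bound for an arbitrary code.

\begin{Proposition}\label{Prop:code}
For every $(s,m,b)$-code $\mc C$, every linear scheme satisfies
\begin{equation}\label{eq:prop}
\sR\geq\frac{m-b+1}{m}\cdot\frac{\sK}{b}\left[(1-\mu)^s\Big(1-\frac{\Nr\mu}{|\mc C|}\Big)-2\varepsilon\right].
\end{equation}
\end{Proposition}

\begin{proof}
Let $\mc A$, $j$, $\mc A'$ and $S$ be as in Appendix \ref{App:all}. Identify a linear function of $\bW$ with its coefficient vector $\mathbf x\in(\Fq^{\sL})^{\sK}$, and write $\mathbf x[k]$ for its $k$-th block. Let $\mc V_{\mc J}$ be the space of vectors supported on the blocks in $\mc J$. Let $\mc F$ be the span of the symbols of $\bF\bW$, and let $\mc E_n\subseteq\mc V_{\mc Z_n}$ be the span of the symbols of $X_n$.

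Let $\mc D$ be the event, determined by $S$, that
\begin{equation}
\mc F\subseteq\mc V_{\mc Z_j}+\sum_{n\in\mc A'}\mc E_n.
\end{equation}
If $\mc D$ fails, some demanded symbol is uniform and independent of what the receiver observes, so it errs with probability at least $1/2$. Hence $\Pr\{\mc D\}\geq1-2\varepsilon$.

Put $\mc U:=\mc F+\mc V_{\mc Z_j}+\sum_{n\in\mc A'}\mc E_n$, and let $\mc U_n$ be the same sum without $\mc E_n$. By \eqref{eq:enc}, $\mc U_n$ does not depend on $\mc Z_n$. For $\mc J\subseteq[\sK]\setminus\{k\}$ define
\begin{equation}
\mc P_k(\mc J):=\{\mathbf x[k]:\mathbf x\in\mc U\cap\mc V_{\mc J\cup\{k\}}\}.
\end{equation}
These are the linear functions of $W_k$ that lie in $\mc U+\mc V_{\mc J}$. Define $\mc P_{k,n}(\mc J)\subseteq\mc P_k(\mc J)$ in the same way from $\mc U_n$. Both are increasing in $\mc J$.

\emph{Step 1.} We show that if $\mc D$ holds and $k\notin\mc Z_j$, then
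\begin{equation}\label{eq:span}
\sum_{n\in\mc A':\,k\in\mc Z_n}\mc P_{k,n}(\mc Z_n\setminus\{k\})=\Fq^{\sL}.
\end{equation}
Let $\mathbf a\in\Fq^{\sL}$. The $k$-th column of $\bF$ is nonzero, so some $\mathbf v\in\mc F$ has $\mathbf v[k]=\mathbf a$. By $\mc D$, we can write $\mathbf v=\mathbf z+\sum_{n\in\mc A'}\mathbf x_n$ with $\mathbf z\in\mc V_{\mc Z_j}$ and $\mathbf x_n\in\mc E_n$. Solving this equation for $\mathbf x_n$ shows that $\mathbf x_n\in\mc U_n\cap\mc V_{\mc Z_n}$. So $\mathbf x_n[k]$ lies in $\mc P_{k,n}(\mc Z_n\setminus\{k\})$ if $k\in\mc Z_n$, and is zero otherwise. Since $\mathbf z[k]=\mathbf 0$, these blocks add up to $\mathbf a$.

\emph{Step 2.} Independently of $S$ and of each other, draw an $\eta$-random set $\mc Y\subseteq[\sK]$, with $\eta$ as in Lemma \ref{Lem:split}, and a uniformly random map $\chi:[\sK]\to[m]$. Put
\begin{equation}
B_k:=\ind{k\notin\mc Y\cup\mc Z_j},\qquad B_k':=B_k\ind{\mc D}.
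\end{equation}
Then $\E[B_k]=(1-\mu)^s$ and $\E[B_k']\geq(1-\mu)^s-2\varepsilon$.

Fix $k$, and partition $[\sK]\setminus\{k\}$ into the groups $\mc G_t:=\chi^{-1}(t)\setminus\{k\}$. Let $\mc Q_k$ and $\mc Q_{k,n}$ be the spaces \eqref{eq:Q} built from $\mc P_k$ and $\mc P_{k,n}$, evaluated at $\mc Y\setminus\{k\}$. Then $\mc Q_{k,n}\subseteq\mc Q_k$. Let
\begin{equation}
\Delta_{k,n}:=\dim\big(\mc P_{k,n}(\mc Z_n\setminus\{k\})\mid\mc Q_{k,n}\big).
\end{equation}
By \eqref{eq:span},
\begin{equation}\label{eq:defect}
B_k'\,(\sL-\dim\mc Q_k)\leq B_k\sum_{n\in\mc A'}\ind{k\in\mc Z_n}\Delta_{k,n}.
\end{equation}
For a given $n$, condition on $\xi$, on $\chi$, on the index sets other than $\mc Z_n$, and on whether $k$ belongs to $\mc Z_n$ and to $\mc Y$. This fixes the map $\mc P_{k,n}$, the groups and the factor $B_k\ind{k\in\mc Z_n}$. The sets $\mc Z_n\setminus\{k\}$ and $\mc Y\setminus\{k\}$ remain independent, $\mu$-random and $\eta$-random. By Lemma \ref{Lem:split}, the conditional mean of $\Delta_{k,n}$ is at most $\sL/|\mc C|$. The fixed factor has mean $(1-\mu)^s\mu$. Taking expectations in \eqref{eq:defect} gives
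\begin{equation}\label{eq:Qbig}
\E[B_k'\dim\mc Q_k]\geq\sL\left[(1-\mu)^s\Big(1-\frac{\Nr\mu}{|\mc C|}\Big)-2\varepsilon\right].
\end{equation}

\emph{Step 3.} Draw independent uniform labels $\tau_k\in[0,1]$, and let $\mc J_k:=\{l:\tau_l<\tau_k\}$. Start from $\mc U+\mc V_{\mc Y}$ and add the spaces $\mc V_{\{k\}}$ in increasing order of the labels. At step $k$ the dimension grows by $\sL-\dim\mc P_k(\mc Y\cup\mc J_k)$ if $B_k=1$, and does not grow otherwise. The final dimension is $\sK\sL=\dim\mc V_{\mc Y\cup\mc Z_j}+\sum_kB_k\sL$. Therefore
\begin{equation}
\dim(\mc U\mid\mc V_{\mc Y\cup\mc Z_j})=\sum_kB_k\dim\mc P_k(\mc Y\cup\mc J_k),
\end{equation}
where terms with $B_k=0$ are read as zero. On $\mc D$, the left side is at most $\sum_{n\in\mc A'}\sT_n$. Hence
\begin{equation}\label{eq:chain}
\sR\sL\geq\sum_k\E\big[B_k'\dim\mc P_k(\mc Y\cup\mc J_k)\big].
\end{equation}

\emph{Step 4.} Fix $k$, and fix $S$ and $\mc Y$ with $B_k'=1$. For $r\in\{0,\ldots,m-1\}$, let $\mc R$ be a uniformly random $r$-subset of $[m]$.

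Given $\chi$, choose a basis of $\mc Q_k$ in which each vector lies in one of the spaces $\mc P_k(\mc Y\cup\mc G_{\mc T})$ with $|\mc T|=b-1$. That vector lies in $\mc P_k(\mc Y\cup\mc G_{\mc R})$ whenever $\mc T\subseteq\mc R$. This has probability $\binom{r}{b-1}/\binom{m}{b-1}$. So
\begin{equation}
\E_{\chi,\mc R}\big[\dim\mc P_k(\mc Y\cup\mc G_{\mc R})\big]\geq\frac{\binom{r}{b-1}}{\binom{m}{b-1}}\,\E_\chi[\dim\mc Q_k].
\end{equation}
The set $\mc G_{\mc R}$ is an $(r/m)$-random subset of $[\sK]\setminus\{k\}$. Given $\tau_k$, the set $\mc J_k$ is $\tau_k$-random. By monotonicity, the same lower bound holds for the mean of $\dim\mc P_k(\mc Y\cup\mc J_k)$ whenever $r/m\leq\tau_k<(r+1)/m$. Finally,
\begin{equation}
\frac1m\sum_{r=0}^{m-1}\frac{\binom{r}{b-1}}{\binom{m}{b-1}}=\frac{\binom{m}{b}}{m\binom{m}{b-1}}=\frac{m-b+1}{mb}.
\end{equation}
So the $k$-th term of \eqref{eq:chain} is at least $\frac{m-b+1}{mb}\E[B_k'\dim\mc Q_k]$. Together with \eqref{eq:Qbig}, this gives \eqref{eq:prop}.
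\end{proof}

We now prove Theorem \ref{Thm:lin}. We may assume $b\leq\sigma$ and $3\mu\sigma\leq1$, since otherwise the right side of \eqref{eq:lin} is negative. By Bertrand's postulate there is a prime $s\in[\sigma,2\sigma]$. The evaluation vectors of the polynomials of degree less than $b$ over $\mathbb F_s$ form an $(s,s,b)$-code with $s^b$ words. For this code,
\begin{equation*}
\frac{m-b+1}{m}\geq1-\frac b\sigma,\quad(1-\mu)^s\geq1-2\mu\sigma,\quad\frac{\Nr\mu}{s^b}\leq\mu\sigma.
\end{equation*}
Substituting in \eqref{eq:prop} gives \eqref{eq:lin}.

\section{Proof of Lemma \ref{Lem:split}}
\label{App:split}
For $t\in[m]$ and $v\in[s]$, draw independent $\mu$-random subsets $\mc G_{t,v}$ of $\mc G_t$. For a word $c\in\mc C$, put
\begin{equation}
\mc Z^c:=\bigcup_{t\in[m]}\mc G_{t,c_t},\qquad\mc Y^c:=\bigcup_{t\in[m]}\ \bigcup_{v\neq c_t}\mc G_{t,v}.
\end{equation}
For each $c$, the pair $(\mc Z^c,\mc Y^c)$ has the same law as $(\mc Z,\mc Y)$.

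Let $c'\neq c$ be another word. Choose $\mc T\subseteq[m]$ of size $b-1$ that contains all positions where $c$ and $c'$ agree. Then $\mc Z^{c'}\subseteq\mc Y^c\cup\mc G_{\mc T}$, and so $\mc P(\mc Z^{c'})\subseteq\mc Q(\mc Y^c)$. Order the words arbitrarily. Then
\begin{align}
\sL&\geq\dim\sum_{c\in\mc C}\mc P(\mc Z^c)\nonumber\\
&=\sum_{c\in\mc C}\dim\Big(\mc P(\mc Z^c)\,\Big|\,\sum_{c'<c}\mc P(\mc Z^{c'})\Big)\nonumber\\
&\geq\sum_{c\in\mc C}\dim\big(\mc P(\mc Z^c)\mid\mc Q(\mc Y^c)\big).
\end{align}
Each term of the last sum has mean $\E[\dim(\mc P(\mc Z)\mid\mc Q(\mc Y))]$. Taking expectations proves the lemma.

\section{Proof of Theorem \ref{Thm:order}}
\label{App:order}
By \eqref{eq:ordercond} we have $\Nr\mu\geq1$, so $\beta\geq1$.

\emph{Step 1.} For the upper bound, use \eqref{eq:ach1} with $\delta=1/2$ and $b=\max\{1,\lfloor\beta/2\rfloor\}\geq\beta/4$. This gives $\sR\leq2\Kc+8\sK/\beta$. If $b\geq2$, then $\Nr\mu^b\geq\sqrt{\Nr}$ and $b\leq\ln\Nr$. Whether $b=1$ or $b\geq2$, \eqref{eq:ordercond} therefore yields $\Nr\mu^b\geq8b\ln(100\sK)$. So $\varepsilon\leq\sK^b(100\sK)^{-b}\leq1/100$.

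\emph{Step 2.} Consider any linear scheme with $\varepsilon\leq1/100$, and fix $\Kc$ linearly independent columns of $\bF$. On the event $\mc D$ of Appendix \ref{App:lin}, the sum $\sum_{n\in\mc A'}\sT_n/\sL$ is at least the number of these columns whose indices lie outside $\mc Z_j$. Hence $\sR\geq(1-\mu-2\varepsilon)\Kc\geq0.48\,\Kc$.

\emph{Step 3.} Put $t:=\lceil\beta\rceil$, $s:=\lfloor1/\mu\rfloor\geq2$, $m:=10t$ and $b:=9t$. At most $\binom{10t}{t}s^t\leq32^ts^t\leq s^{6t}$ words of $[s]^m$ agree with a given word in $b$ or more positions. So greedy selection gives an $(s,m,b)$-code with $|\mc C|\geq s^{4t}$. Since $s^2\geq1/\mu$, we have $|\mc C|\geq\mu^{-\beta}=\Nr$. Also $(1-\mu)^s\geq(1-\mu)^{1/\mu}\geq1/4$. Proposition \ref{Prop:code} and $t\leq2\beta$ give
\begin{equation}
\sR\geq\frac1{10}\cdot\frac{\sK}{9t}\Big(\frac18-\frac1{50}\Big)\geq\frac{\sK}{1800\beta}.
\end{equation}
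Together with Step 2, this proves the lower bound.

\end{document}
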